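# Recovering a Multivariate Tail from the Directional Value at Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional multivariate value at risk (VaR) of Torres, Lillo and Laniado retains one point of each orthant quantile surface. We ask whether the points obtained at extreme levels determine the tail of the loss distribution. We use both the upper and the lower VaR, and every orientation of the orthant. In dimension $n\ge3$ the answer is affirmative without any moment assumption: if two vectors with a common centre have the same VaR outside a ball around it, then their laws agree outside that ball. As a consequence, for $n\ge 3$ the VaR characterizes multivariate regular variation for every tail index. The corresponding statements for linear portfolios are known to be false. We show that both statements also fail for the directional VaR when $n=2$. In that case the exceptional tail indices form a set of algebraic numbers whose closure contains $[1,\infty)$.

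## 1 Introduction

For a single loss, knowing the value at risk at all extreme levels is the same as knowing the tail of the distribution. A multivariate extension need not have this property, since it summarizes a joint law by a small amount of information at each level.

Several extensions are based on orthants. Embrechts and Puccetti [10] use level surfaces of the distribution and survival functions, and Cousin and Di Bernardino [6] average over these surfaces. Torres, Lillo and Laniado [18] rotate the orthant towards a direction $\mathbf u$, and keep the point at which the level surface meets the line through the mean in that direction. The full surfaces determine the law, and their extremes are estimated under regular variation in [19]. The VaR, however, only involves orthants whose axis passes through the centre. To our knowledge, it has not been asked how much of the tail survives this restriction.

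The analogous question for linear portfolios, that is, for half-spaces, is well understood. By Helgason's support theorem, the half-spaces that miss a ball determine a rapidly decreasing measure outside that ball, and no fixed polynomial rate of decay suffices (see Boman and Lindskog [4]). Basrak, Davis and Mikosch [3] proved that regular variation of all linear combinations, with a common normalization, implies multivariate regular variation when the index is not an integer. At integer indices there are counterexamples, which go back to Kesten [14] (see [12, 4]). They can be excluded by assuming that the law lives in a pointed cone [4]. Recently, van Delft [20] described the obstruction through spherical harmonics. Maxima with arbitrary weights on the coordinates also characterize regular variation of nonnegative vectors [11], but such weights let the vertex of the orthant move freely.

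In this paper we answer the question in every dimension. For $n\ge3$ we prove a support theorem for the directional VaR with no condition on decay, homogeneity or support. It yields a characterization of regular variation with no exceptional index. For $n=2$ we determine the exceptional indices exactly. They include $1$, $\sqrt{33}-5$ and a dense subset of $(1,\infty)$, and none of them is transcendental.

For $n\ge3$ a direction does not determine an orthant, because the orthant can turn about its axis. Our theorems use all these orientations. We make no claim about a single orientation per direction, such as the QR convention recalled in [19].

The general framework of the proof is classical. Harmonic expansions have been applied to other V-line and cone transforms [1, 17], and zeros of Mellin transforms govern the inverse problems for regular variation studied in [13, 9]. The main new step is Theorem 4.3, which states that for $n\ge3$ the relevant Mellin transforms have no common zero in the closed right half-plane.

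Section 2 fixes the notation, and Section 3 states the results for $n\ge3$. Section 4 presents the non-vanishing theorem on which they rest. Section 5 treats the bivariate case, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Preliminaries

Let $n\ge2$ and $\mathbf e=n^{-1/2}(1,\dots,1)'$. Each $R\in O(n)$ defines a direction $\mathbf u=R'\mathbf e$ and the oriented orthants
$$\mathfrak C^R_{\mathbf x}=\{\mathbf z\in\mathbb R^n:R(\mathbf z-\mathbf x)\ge0\}.$$
We fix a centre $\mathbf m\in\mathbb R^n$. In [18] it is the mean. Allowing any point lets us include laws with no mean.

**Definition 2.1** ([18]). For $0<\alpha<1$, $VaR^R_\alpha(\mathbf X)$ is the point at which the line $\mathbf m+\mathbb R\mathbf u$ meets the boundary of $\{\mathbf x:\mathbb P[\mathbf X\in\mathfrak C^R_{\mathbf x}]\le\alpha\}$. The *upper* and *lower* VaR are
$$\overline{VaR}^R_\alpha=VaR^R_\alpha,\qquad \underline{VaR}^R_\alpha=VaR^{-R}_{1-\alpha}.$$

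Write $\min\mathbf x$ and $\max\mathbf x$ for the smallest and largest coordinates of $\mathbf x$. For a random variable $W$, put $q_\alpha(W)=\inf\{t:\mathbb P[W>t]\le\alpha\}$.

The set in Definition 2.1 is stable under addition of $\mathfrak C^R_{\mathbf 0}$, and $\mathbf u$ is interior to that cone. Hence the line meets its boundary exactly once. Since the orthant with vertex $\mathbf m+\sqrt n\,t\mathbf u$ is $\{\mathbf z:\min R(\mathbf z-\mathbf m)\ge t\}$, we obtain
$$VaR^R_\alpha(\mathbf X)=\mathbf m+\sqrt n\;q_\alpha\big(\min R(\mathbf X-\mathbf m)\big)\,\mathbf u.\tag{2.1}$$

**Definition 2.2.** Two vectors $\mathbf X,\mathbf Y$ have *the same VaR beyond radius $r$* if, for all $R\in O(n)$ and $\alpha\in(0,1)$, the points $VaR^R_\alpha(\mathbf X)$ and $VaR^R_\alpha(\mathbf Y)$ coincide whenever one of them is at distance greater than $r$ from $\mathbf m$.

This holds for some $r$ if the upper and lower VaR of the two vectors agree for all $R$ and all $\alpha<\alpha_0$. Indeed, by (2.1) one can take $r=\sqrt n\,t_0$, where $\|\mathbf X-\mathbf m\|$ and $\|\mathbf Y-\mathbf m\|$ each exceed $t_0$ with probability less than $\alpha_0$. If each vector is centred at its own mean, such agreement forces the means to be equal, since their difference is parallel to every $\mathbf u$.

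**Definition 2.3.** Let $\beta>0$, and let $a(t)>0$ be regularly varying at infinity with exponent $1/\beta$. The vector $\mathbf X$ is *regularly varying* with index $\beta$ and scaling $a$ if there is a nonzero measure $\mu$ on $\mathbb R^n\setminus\{\mathbf0\}$, finite away from the origin, such that
$$t\,\mathbb P[\mathbf X/a(t)\in B]\to\mu(B)\qquad(t\to\infty)$$
for every $\mu$-continuity set $B$ bounded away from the origin.

The limit measure satisfies $\mu(cB)=c^{-\beta}\mu(B)$ and is unchanged by translating $\mathbf X$ (see [16]).

We will use two classical approximation theorems.

**Theorem 2.4.**

(i) (Nyman [15]; see [8, Section 4.7].) The right translates of a family in $L^1(0,\infty)$ span a dense subspace if its Laplace transforms have no common zero in $\operatorname{Re}s\ge0$, and its members do not all vanish a.e. on a common interval $(0,\delta)$ with $\delta>0$.

(ii) (Wiener [21].) The translates of a family in $L^1(\mathbb R)$ span a dense subspace if its Fourier transforms have no common real zero.

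## 3 Tail recovery in dimension at least three

Our first result says that the VaR points outside a ball describe the law outside the same ball.

**Theorem 3.1 (Tail determination).** *Let $n\ge3$ and $r>0$. If $\mathbf X$ and $\mathbf Y$ have the same VaR beyond radius $r$, then their laws coincide on $\{\mathbf x:\|\mathbf x-\mathbf m\|>r\}$.*

Neither moments nor densities are required. To state the asymptotic version, we introduce the following condition, with $a$ as in Definition 2.3.

**Condition (V).** For every $R\in O(n)$, the limits
$$\lim_{\alpha\downarrow0}\frac{\overline{VaR}^R_\alpha(\mathbf X)}{a(1/\alpha)},\qquad \lim_{\alpha\downarrow0}\frac{\underline{VaR}^R_\alpha(\mathbf X)}{a(1/\alpha)}\tag{3.1}$$
exist in $\mathbb R^n$, and for some $R$ at least one of them is nonzero.

**Theorem 3.2 (Regular variation).** *Let $\beta>0$. For every $n\ge2$, regular variation with index $\beta$ and scaling $a$ implies (V). For $n\ge3$ the two properties are equivalent.*

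No uniformity in $R$ is assumed. If regular variation is known beforehand, the upper VaR is enough to identify the limit.

**Proposition 3.3.** *Let $n\ge3$, and let $\mathbf X$ be regularly varying with index $\beta>0$ and scaling $a$. Then the first limit in (3.1), as a function of $R\in O(n)$, determines $\mu$.*

The proofs are given in the Appendix, and depend on the results of the next section.

## 4 Directional VaR and spherical harmonics

From now on $\mathbf m=\mathbf0$, and $g$ stands for either $\min$ or $\max$. Put
$$T_g(R,t)=\{\mathbf x:g(R\mathbf x)>t\},\qquad g_+^s=g^s\,\mathbf 1\{g>0\}.$$
Let $\mathcal H_k$ be the space of real homogeneous harmonic polynomials of degree $k$. We write $\langle f,p\rangle$ for the average of $fp$ over the unit sphere.

**Definition 4.1.** A pair $(k,s)$, with $k\ge0$ an integer and $\operatorname{Re}s\ge0$, is *invisible* if
$$\langle{\min}_+^s,p\rangle=\langle{\max}_+^s,p\rangle=0\qquad\text{for all }p\in\mathcal H_k.$$

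When $\operatorname{Re}s>0$, this means that the perturbations $\|\mathbf x\|^{-n-s-k}p(\mathbf x)$ of a density integrate to zero over every $T_g(R,t)$ with $t>0$. The next result shows that invisible pairs are the only obstruction to uniqueness.

**Proposition 4.2.** *Let $n\ge2$ and $t_0\ge0$. Let $\mu_1,\mu_2$ be measures on $\mathbb R^n\setminus\{\mathbf0\}$, finite away from the origin, that agree on $T_g(R,t)$ for both $g$, all $R$ and all $t>t_0$.*

(i) *If there is no invisible pair, then $\mu_1=\mu_2$ on $\{\|\mathbf x\|>\sqrt n\,t_0\}$.*

(ii) *Suppose that $t_0=0$ and that, for some $\beta>0$, $\mu_i\{\|\mathbf x\|>r\}\le Cr^{-\beta}$ for $i=1,2$ and all $r>0$. If no invisible pair has $\operatorname{Re}s=\beta$, then $\mu_1=\mu_2$.*

(iii) *If $t_0=0$ and both measures are finite, then $\mu_1=\mu_2$.*

**Theorem 4.3.** *For $n\ge3$ there is no invisible pair.*

We prove this by passing to Gaussian integrals. Let $\mathbf Z$ be standard normal in $\mathbb R^n$, and let $\varphi$ and $\bar\Phi$ be the univariate standard normal density and survival function. Define
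$$G_p(t)=\mathbb E\big[p(\mathbf Z)\mathbf 1\{\min\mathbf Z>t\}\big],\qquad \mathcal M_s[G]=-\int_0^\infty t^sG'(t)\,dt.$$
For $p\in\mathcal H_k$, polar coordinates give
$$\mathcal M_s[G_p]=\mathbb E\big[p(\mathbf Z)\,{\min}_+^s(\mathbf Z)\big]=\mathbb E\|\mathbf Z\|^{s+k}\,\langle{\min}_+^s,p\rangle,\tag{4.1}$$
and the same identity holds with $\max$ in place of $\min$. The three lemmas below deal with real $s$, low degrees and high degrees, respectively.

**Lemma 4.4.** *For $n\ge3$ and every $k\ge0$, there is $p\in\mathcal H_k$ such that $G_p(t)>0$ for all $t\ge0$.*

**Lemma 4.5.** *For integers $0\le k\le n$ and $\operatorname{Re}s>-1/2$, we have $\mathcal M_s[\varphi^k\bar\Phi^{\,n-k}]\ne0$.*

**Lemma 4.6.** *If $n\ge3$, $k>n$ and $(k,s)$ is invisible, then $s$ is real.*

*Proof of Theorem 4.3.* For the polynomial of Lemma 4.4, $\mathcal M_0[G_p]=G_p(0)>0$, and $\mathcal M_s[G_p]=s\int_0^\infty t^{s-1}G_p(t)\,dt>0$ for $s>0$. By (4.1), no pair with real $s$ is invisible. Lemma 4.6 then excludes every $k>n$. For $k\le n$, the harmonic polynomial $p=x_1\cdots x_k$ has $G_p=\varphi^k\bar\Phi^{\,n-k}$, and Lemma 4.5 applies. $\square$

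## 5 The bivariate case

In the plane each direction determines its quadrant, and invisible pairs do exist. Let $\mathcal E$ be the set of positive real parts of those $s$ that occur in an invisible pair for $n=2$. Put
$$S_k(s)=\int_0^{\pi/4}\sin^s\psi\,\sin k\psi\,d\psi .$$

**Proposition 5.1.** *We have*
$$\mathcal E=\{1\}\cup\{\operatorname{Re}s:\ \operatorname{Re}s>0,\ S_k(s)=0\text{ for some positive }k\equiv2\ (\mathrm{mod}\ 4)\}.$$
*Every element of $\mathcal E$ is algebraic. Every $\beta>1$ is a limit of real parts of non-real zeros of these functions $S_k$.*

For example,
$$2^{s/2}S_6(s)=\frac3{s+2}-\frac8{s+4}+\frac4{s+6}=\frac{8-10s-s^2}{(s+2)(s+4)(s+6)},$$
so $\sqrt{33}-5\in\mathcal E$.

**Theorem 5.2.** *Let $n=2$.*

(i) *Given $\beta>0$, condition (V) implies regular variation, for all $\mathbf X$ and all scalings of exponent $1/\beta$, if and only if $\beta\notin\mathcal E$.*

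(ii) *For every $\beta$ in a dense subset of $(1,\infty)$, there are absolutely continuous vectors $\mathbf X,\mathbf Y$ with mean zero and the same VaR beyond some radius, such that both norms are Pareto with index $\beta$, $\mathbf Y$ is spherically symmetric, and $\mathbf X$ is not regularly varying.*

(iii) *The VaR at all levels and in all directions determines the law.*

Since $\beta$ can be arbitrarily large in (ii), no fixed number of moments makes Theorem 3.1 true in the plane. The oscillating densities used in the proof are of the kind employed in [12, 4, 13].

## 6 Conclusions

For three or more risks, the upper and lower directional VaR at extreme levels, taken over all orientations, determine the tail of the law and characterize its regular variation. For two risks they can fail to distinguish a spherical Pareto law from a law with no limiting angular distribution.

Two questions remain open for $n\ge3$. One is whether the upper VaR alone suffices in Theorems 3.1 and 3.2, as it does in Proposition 3.3. The other is whether one orientation per direction suffices.

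## Appendix

**Proof of Proposition 4.2.** The spaces $\mathcal H_k$ are pairwise inequivalent, absolutely irreducible representations of $O(n)$. For bounded $f$ on the sphere, $p,\tilde p\in\mathcal H_k$ and $\|\omega\|=1$, Schur orthogonality therefore gives
$$\int_{O(n)}f(R\omega)\,\langle p\circ R,\tilde p\rangle\,dR=\frac{\langle f,p\rangle\,\tilde p(\omega)}{\dim\mathcal H_k}.\tag{A.1}$$

Fix $k$ and $\tilde p$. Let $\nu$ be the image of $\tilde p(\mathbf x/\|\mathbf x\|)(\mu_1-\mu_2)(d\mathbf x)$ under $\log\|\mathbf x\|$. Spherical harmonics span a dense subspace of the continuous functions on the sphere. It is thus enough to show that each such $\nu$ vanishes on the appropriate interval.

Restrict $p$ times the normalized surface measure to $\{g>0\}$, and take its image under $-\log g$. This image has a density $\kappa_{g,p}\in L^1(0,\infty)$, whose Laplace transform is $\langle g_+^s,p\rangle$. On the sphere, $\min$ attains its largest value $n^{-1/2}$ only at $\mathbf e$. Hence, if $p(\mathbf e)\neq0$, the support of $\kappa_{\min,p}$ begins at $\log\sqrt n$.

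Let $\chi$ be continuous with compact support in $(\log t_0,\infty)$, and set $b(v)=\int\chi(y-v)\,\nu(dy)$. By hypothesis, $\chi(\log g(R\mathbf x)-w)$, taken to be zero where $g(R\mathbf x)\le0$, has the same integral under $\mu_1$ and $\mu_2$. This holds for all $w\ge0$, and for all real $w$ if $t_0=0$. Averaging over $R$ as in (A.1), we get for those $w$
$$\int_0^\infty b(v+w)\,\kappa_{g,p}(v)\,dv=0.\tag{A.2}$$

(i) We may assume $t_0>0$. Then $b$ is bounded and continuous on $[0,\infty)$. Let $\delta\le\log\sqrt n$ be the infimum of the supports of the $\kappa_{g,p}$, over both $g$ and all $p\in\mathcal H_k$. Nyman's theorem applies to the family $\kappa_{g,p}(\delta+\cdot)$, so (A.2) gives $b=0$ on $[\delta,\infty)$. As $\chi$ is arbitrary, $\nu=0$ on $(\log t_0+\delta,\infty)$.

(ii) The function $e^{\beta v}b(v)$ is bounded on $\mathbb R$. By (A.2), it annihilates all translates of the functions $e^{-\beta v}\kappa_{g,p}(v)$, whose Fourier transforms have no common zero. Wiener's theorem gives $b=0$.

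(iii) Here $b\in L^1(\mathbb R)$. A nonzero $\kappa_{g,p}$ is supported on a half-line, so its Fourier transform vanishes on no interval. By (A.2), the continuous function $\hat b$ vanishes on a dense set. Hence $b=0$. $\square$

**Proof of Lemma 4.4.** If $p$ depends only on $x_1,x_2,x_3$, the other coordinates contribute a factor $\bar\Phi^{\,n-3}$ to $G_p$. So let $n=3$. Introduce cylindrical coordinates about the diagonal:
$$x_j=\xi/\sqrt3-\sqrt{2/3}\,\rho\cos(\theta-2\pi j/3),\qquad j=1,2,3.$$
In the sector $|\theta|\le\pi/3$, the condition $\min\mathbf x>t$ reads $\xi>w$, where
$$w=\sqrt3\,t+b\rho,\qquad b=\sqrt2\cos\theta\ge1/\sqrt2 .$$
In particular, $\rho\le w/b\le\sqrt2\,w$.

Let $l$ be the largest multiple of $3$ not exceeding $k$, and put $\varepsilon=\cos(l\pi/3)=\pm1$. According as $k-l$ is $0$, $1$ or $2$, take
$$q(\xi,\rho)=1,\qquad \xi,\qquad 2(l+1)\xi^2-\rho^2 .$$
Then $p=\varepsilon\rho^l\cos(l\theta)\,q(\xi,\rho)$ belongs to $\mathcal H_k$. By threefold symmetry, $G_p(t)$ is a positive multiple of
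$$\int_{-\pi/3}^{\pi/3}\varepsilon\cos(l\theta)\,U(\sqrt2\cos\theta)\,d\theta,\tag{A.3}$$
where
$$U(b)=\int_0^\infty\rho^{l+1}\varphi(\rho)\int_w^\infty q(\xi,\rho)\varphi(\xi)\,d\xi\,d\rho.$$
For $\xi>w$ we have $q>0$. Thus $U>0$, which settles the case $l=0$.

Let $l\ge3$. Then
$$U'(b)=-\int_0^\infty\rho^{l+2}\varphi(\rho)\varphi(w)\,q(w,\rho)\,d\rho<0,$$
$$U''(b)=\int_0^\infty\rho^{l+3}\varphi(\rho)\varphi(w)\,\big[w\,q(w,\rho)-\partial_\xi q(w,\rho)\big]\,d\rho .$$
We claim that $U''\ge0$. Put $I_j=\int_0^\infty\rho^{l+3}w^j\varphi(\rho)\varphi(w)\,d\rho$. Integrating the $\rho$-derivative of $b^{-1}\rho^{l+3}w^{j+1}\varphi(\rho)\varphi(w)$ gives
$$\int_0^\infty\rho^{l+3}w^j\varphi(\rho)\varphi(w)\Big[(l+3)\frac w{b\rho}+j+1-\frac{w\rho}b-w^2\Big]d\rho=0 .$$
Since $w\ge b\rho$ and $w\rho/b\le2w^2$, it follows that $3I_{j+2}\ge(l+4+j)I_j$.

For the first choice of $q$, $U''=I_1>0$. For the second, $U''=I_2-I_0>0$. For the third, $\rho^2\le2w^2$ gives
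$$U''\ge2lI_3-4(l+1)I_1\ge\tfrac23(l-3)(l+2)I_1\ge0 .$$
This proves the claim.

Consequently $V(\theta)=U(\sqrt2\cos\theta)$ satisfies $V''=2U''\sin^2\theta-bU'>0$. We conclude as in Pólya's convexity criterion. The function $1-\varepsilon\cos l\theta$ and its derivative vanish at $\pm\pi/3$, so two integrations by parts turn (A.3) into
$$l^{-2}\int_{-\pi/3}^{\pi/3}(1-\varepsilon\cos l\theta)\,V''(\theta)\,d\theta>0.\qquad\square$$

**Proof of Lemma 4.5.** For $k=n$ the transform is a nonzero multiple of $(2/n)^{s/2}\Gamma(1+s/2)$. Let $d=n-k\ge1$, and consider the entire function
$$F=-(\varphi^k\bar\Phi^{\,d})'=\varphi^k\bar\Phi^{\,d-1}(kt\bar\Phi+d\varphi).$$
Suppose that $\int_0^\infty t^sF(t)\,dt=0$. We will construct a function whose integral along the imaginary axis is zero by Cauchy's theorem, but has positive real part.

*Step 1: properties of $F$.* The Mills ratio
$$\lambda(t)=\bar\Phi(t)/\varphi(t)=\int_0^\infty e^{-tx-x^2/2}\,dx$$
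is bounded on $\mathbb H=\{\operatorname{Re}t\ge0\}$, and $\operatorname{Re}\lambda(iy)=\sqrt{\pi/2}\,e^{-y^2/2}>0$. Hence $\operatorname{Re}\lambda>0$ on $\mathbb H$. Moreover,
$$t\lambda(t)=1-\int_0^\infty xe^{-tx-x^2/2}\,dx\to1$$
as $|t|\to\infty$ in $\mathbb H$. In the factorization $F=\varphi^n\lambda^d(kt+d/\lambda)$, the last factor has positive real part. So $F$ has no zero in $\mathbb H$, and
$$|F(t)|\asymp(1+|t|)^{1-d}\,|e^{-nt^2/2}|\qquad(t\in\mathbb H).\tag{A.4}$$

Put $E(y)=(2\pi)^{-1/2}\int_0^ye^{x^2/2}dx$. Then
$$F(iy)=E'(y)^k\big(\tfrac12-iE(y)\big)^{d-1}\big(kyE(y)+dE'(y)+\tfrac i2ky\big).$$
The modulus of each factor is a nondecreasing function of $|y|$. Therefore
$$y\,\frac{d}{dy}\log|F(iy)|\ge0\qquad(y\in\mathbb R).\tag{A.5}$$

*Step 2: an auxiliary function.* The function
$$J(t)=\frac1{F(t)}\int_0^1x^sF(xt)\,dx$$
is holomorphic near $\mathbb H$ and satisfies
$$tJ'+\big(s+1+tF'/F\big)J=1.\tag{A.6}$$
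We claim that $J(t)=O(|t|^{-2})$ at infinity in $\mathbb H$.

For $\pi/3\le|\arg t|\le\pi/2$, (A.4) gives
$$\Big|\frac{F(xt)}{F(t)}\Big|\le C\Big(\frac{1+x|t|}{1+|t|}\Big)^{1-d}e^{-n(1-x^2)|t|^2/4}.$$
The claim follows in this region by splitting the integral at $x=1/2$.

For $|\arg t|\le\pi/3$ and $|t|\ge1$, our supposition and Cauchy's theorem give
$$J(t)=-\int_t^\infty\Big(\frac zt\Big)^s\frac{F(z)}{F(t)}\frac{dz}t$$
along the path $z=\sqrt{t^2+w}$, $w\ge0$. On this path $\tfrac12\le|z/t|\le\sqrt{1+w}$ and $dz=dw/(2z)$. By (A.4),
$$|J(t)|\le C|t|^{-2}\int_0^\infty(1+w)^Ce^{-nw/2}\,dw,$$
which proves the claim.

*Step 3: the contradiction.* Put $j(y)=J(iy)$. Closing the contour in $\mathbb H$ gives $\int_{\mathbb R}j\,dy=0$. On the imaginary axis, $t\,d/dt=y\,d/dy$. Multiply (A.6) by $\bar j$, take real parts and integrate. Since $\int y\operatorname{Re}(j'\bar j)\,dy=-\frac12\int|j|^2dy$, we find
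$$\int_{\mathbb R}\operatorname{Re}j\,dy=\int_{\mathbb R}\Big(\operatorname{Re}s+\frac12+y\frac d{dy}\log|F(iy)|\Big)|j|^2\,dy .$$
The right side is positive by (A.5), because $j(0)=1/(s+1)\ne0$. This is a contradiction. $\square$

**Proof of Lemma 4.6.** Suppose that $(k,s)$ is invisible and that $s$ is not real. Put $c=n-1\ge2$.

*Step 1: a family of orthogonal polynomials.* The link between Mellin transforms of Hermite functions and orthogonal polynomials is classical (compare [5]). We derive the form that we need. Let $H_j$ be the monic Hermite polynomials for the weight $\varphi$, and put $h_j=\mathcal M_s[H_je^{-ct^2/2}]$. We have $\mathcal M_s[-tG']=s\mathcal M_s[G]$, and
$$t^2H_j=H_{j+2}+(2j+1)H_j+j(j-1)H_{j-2},\qquad tH_j'=jH_j+j(j-1)H_{j-2}.$$
These identities give
$$c\,h_{j+2}=\big(s-(2c-1)j-c\big)h_j-(c-1)j(j-1)h_{j-2}.\tag{A.7}$$
Since $H_2=t^2-1$, eliminating $h_{j-2}$ also gives
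$$(c-1)\,\mathcal M_s[H_2H_je^{-ct^2/2}]=(s-j-c)h_j-h_{j+2}.\tag{A.8}$$

The numbers $h_0$ and $h_1$ are nonzero multiples of $\Gamma(1+s/2)$ and $s\,\Gamma((s+1)/2)$, so they do not vanish. Write $h_j=P_j(s)h_0$ for even $j$, and $h_j=P_j(s)h_1$ for odd $j$. By (A.7), $P_j$ is a real polynomial of degree $\lfloor j/2\rfloor$ with positive leading coefficient.

Because $c>1$, each parity class is a sequence of orthogonal polynomials by Favard's theorem. Its zeros are therefore real, simple and interlacing [7]. In particular,
$$h_j\ne0\qquad\text{for every }j.\tag{A.9}$$
For odd $j$, induction in (A.7) gives $P_{j+2}(-1)=-(j+2)P_j(-1)$. These signs alternate, so by Sturm's rule all zeros of the odd-indexed $P_j$ exceed $-1$.

*Step 2: consequences of invisibility.* Let $f_t$ be a fixed finite linear combination of the indicators of the sets $T_g(R,t)$. Let $D_t(\mathbf z)$ be the homogeneous part of degree $k$ in the Taylor series of
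$$\mathbb E f_t(\mathbf Z+\mathbf z)=e^{-\mathbf z\cdot\mathbf z/2}\,\mathbb E\big[f_t(\mathbf Z)e^{\mathbf z\cdot\mathbf Z}\big].$$
On the cone $\mathcal N=\{\mathbf z\in\mathbb C^n:\sum z_i^2=0\}$, we have $D_t(\mathbf z)=\mathbb E[f_t(\mathbf Z)(\mathbf z\cdot\mathbf Z)^k]/k!$, and the polynomial $(\mathbf z\cdot\mathbf x)^k$ is harmonic. By (4.1) and invisibility, the polynomial $\mathcal M_s[D_\cdot(\mathbf z)]$ vanishes on $\mathcal N$.

Put $o_t(x)=\operatorname{sgn}(x)\mathbf 1\{|x|>t\}$ and $v_t(x)=\mathbf 1\{|x|\le t\}$. Then
$$\mathbf 1\{\min\mathbf x>t\}=2^{-n}\prod_i\big(1+o_t(x_i)-v_t(x_i)\big),$$
$$\mathbf 1\{\max\mathbf x>t\}=1-2^{-n}\prod_i\big(1-o_t(x_i)+v_t(x_i)\big).$$
Sign changes of coordinates are orthogonal maps, so we may extract the part with prescribed parity in each variable. Combining the parts coming from the two indicators, we see that both
$$\prod_{i\le n-1}o_t(x_i)\qquad\text{and}\qquad\big(v_t(x_{n-1})+v_t(x_n)\big)\prod_{i\le n-2}o_t(x_i)\tag{A.10}$$
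are admissible choices of $f_t$. Their Gaussian expansions follow from
$$\mathbb E\,o_t(Z_1+z)=2\varphi(t)\sum_{j\text{ odd}}H_{j-1}(t)\frac{z^j}{j!},$$
$$\mathbb E\,v_t(Z_1+z)=1-2\bar\Phi(t)-2\varphi(t)\sum_{j\ge2\text{ even}}H_{j-1}(t)\frac{z^j}{j!}.$$

*Step 3: $k-n$ odd.* Use the first function in (A.10). The resulting polynomial does not involve $z_n$ and vanishes on $\mathcal N$, so it is identically zero. Its coefficient of $z_1^{k-n+2}z_2\cdots z_{n-1}$ is a nonzero multiple of $h_{k-n+1}$. This contradicts (A.9).

*Step 4: $k-n$ even.* Write $k=n-2+2N$ with $N\ge2$, and put $M=2N-1$, so that $k=M+c$. Use the second function in (A.10). The resulting polynomial is divisible by $z_1\cdots z_{n-2}$, and the quotient still vanishes on $\mathcal N$ by continuity.

In the quotient, set $z_1=1$, $z_2=\dots=z_{n-2}=0$, $z_{n-1}^2=y$ and $z_n^2=-1-y$. After removing a constant factor, we obtain
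$$\Pi(y)+\Pi(-1-y)\equiv0,\tag{A.11}$$
where $\Pi$ is a polynomial of the form
$$\Pi(y)=\frac{h_M}{(M+1)!}\,y^N+\frac{\mathcal M_s[H_2H_{M-2}e^{-ct^2/2}]}{6\,(M-1)!}\,y^{N-1}+\cdots .$$
If $N$ is even, the coefficient of $y^N$ in (A.11) gives $h_M=0$, contrary to (A.9).

If $N$ is odd, then $M\ge5$, and the coefficient of $y^{N-1}$ gives
$$2M\,\mathcal M_s[H_2H_{M-2}e^{-ct^2/2}]=3h_M.$$
By (A.8), this says that $s$ is a zero of
$$\Psi(x)=\frac{P_M(x)}{P_{M-2}(x)}-\frac{x-k+2}{B},\qquad B=1+\frac{3(c-1)}{2M}<c .$$
Let $-1<t_1<\dots<t_{N-2}$ be the zeros of $P_{M-2}$. By (A.7) and interlacing,
$$\Psi(x)=\Big(\frac1c-\frac1B\Big)x+\text{const}+\sum_{i=1}^{N-2}\frac{b_i}{t_i-x},\qquad b_i>0 .$$
Thus $\Psi$ has exactly $N-1$ complex zeros. At least $N-3$ of them are real and lie between consecutive poles.

Finally, $\Psi\to+\infty$ at both ends of $(-\infty,t_1)$, whereas
$$\Psi(-1)=-M+\frac{M+c-1}{B}<0,$$
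because $MB=M+\frac32(c-1)$. This gives two further real zeros. Hence all zeros of $\Psi$ are real, a contradiction. $\square$

**Proof of Theorem 3.1.** The probabilities $\mathbb P[W>t]$ and $\mathbb P[W<-t]$ are the Lebesgue measures of $\{\alpha:q_\alpha(W)>t\}$ and $\{\alpha:q_\alpha(W)<-t\}$. Also, $\min R\mathbf x<-t$ is equivalent to $\max(-R\mathbf x)>t$. By (2.1), the two laws therefore agree on every $T_g(R,t)$ with $t>r/\sqrt n$. Apply Theorem 4.3 and Proposition 4.2(i). $\square$

**Proof of Theorem 3.2.** Put $\mu_t=t\,\mathbb P[\mathbf X/a(t)\in\cdot\,]$. For $x>0$ and $0<y<t$,
$$t\,\mathbb P[W>xa(t)]\le y\iff q_{y/t}(W)\le xa(t),$$
and $a(t/y)/a(t)\to y^{-1/\beta}$. Hence, for $0\le c<\infty$, we have $q_\alpha(W)/a(1/\alpha)\to c^{1/\beta}$ if and only if $t\,\mathbb P[W>xa(t)]\to cx^{-\beta}$ for all $x>0$.

The same holds with $-q_{1-\alpha}(-W)$ in place of $q_\alpha(W)$, since it lies between $q_\alpha(W)$ and $q_{\alpha'}(W)$ for every $\alpha'<\alpha$. By (2.1), condition (V) is therefore equivalent to
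$$\mu_t\big(T_g(R,x)\big)\to c_g(R)\,x^{-\beta}\qquad\text{for all }g,\ R\text{ and }x>0,\tag{A.12}$$
with finite constants $c_g(R)$ that are not all zero. The limits in (3.1) are then $\sqrt n\,c_g(R)^{1/\beta}\mathbf u$, with $g=\min$ and $g=\max$ respectively.

Regular variation implies (A.12), because the sets $T_g(R,x)$ are bounded away from the origin and their boundaries are $\mu$-null by homogeneity.

Conversely, assume (A.12). Since
$$\{\|\mathbf x\|>r\}\subset T_{\max}(I,r/\sqrt n)\cup T_{\max}(-I,r/\sqrt n),$$
we have $\limsup_t\mu_t\{\|\mathbf x\|>r\}\le Cr^{-\beta}$ for every $r>0$. By Prokhorov's theorem and a diagonal argument, every sequence $t\to\infty$ has a subsequence along which $\mu_t$ converges on continuity sets bounded away from the origin.

Each limit $\mu$ satisfies $\mu\{\|\mathbf x\|>r\}\le Cr^{-\beta}$. It also satisfies $\mu(T_g(R,x))=c_g(R)x^{-\beta}$, first for all but countably many $x$, and then for all $x$ by monotonicity. In particular, $\mu\ne0$. For $n\ge3$, Theorem 4.3 and Proposition 4.2(ii) show that all these limits coincide. $\square$

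**Proof of Proposition 3.3.** In polar coordinates, $\mu=\beta r^{-\beta-1}dr\,\eta(d\omega)$ for a finite measure $\eta$ on the sphere. The upper VaR limits give
$$c_{\min}(R)=\int{\min}_+^\beta(R\omega)\,\eta(d\omega).$$
By (A.1), they determine $\langle\min_+^\beta,p\rangle\int\tilde p\,d\eta$ for all $p,\tilde p\in\mathcal H_k$. Lemma 4.4 supplies a $p$ for which the first factor is positive. So all harmonic coefficients of $\eta$ are determined. $\square$

**Proof of Proposition 5.1.** *Step 1: the invisible pairs.* Let $\operatorname{Re}s>0$, and measure the angle $\theta$ from $\mathbf e$. Both functions $g_+^s$ are even in $\theta$. On the unit circle, $\min=\sin(\pi/4-|\theta|)$, so the $k$th cosine coefficient of $\min_+^s$ is proportional to
$$A_k(s)=\int_0^{\pi/4}\sin^s(\pi/4-\theta)\cos k\theta\,d\theta .$$
Moreover, $\min_+^s+\max_+^s=(x_1)_+^s+(x_2)_+^s$. By Cauchy's beta integral (see [2]), the coefficient of this sum is proportional to
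$$\cos\frac{k\pi}4\int_0^{\pi/2}\cos^s\theta\cos k\theta\,d\theta=\frac{\pi\cos(k\pi/4)\,\Gamma(s+1)}{2^{s+1}\,\Gamma(1+\frac{s+k}2)\,\Gamma(1+\frac{s-k}2)}.\tag{A.13}$$

If $k\equiv2\pmod4$, then (A.13) vanishes and $A_k=\pm S_k$. For the other $k$, (A.13) vanishes only at the positive integers among $k-2,k-4,\dots$.

For $s\ge2$, the function $V(\theta)=\sin^s(\pi/4-\theta)$ has $V''>0$ on $(0,\pi/4)$ and $V=V'=0$ at $\pi/4$. Hence
$$A_k(s)=k^{-2}\int_0^{\pi/4}(1-\cos k\theta)V''(\theta)\,d\theta>0.$$
For $s=1$ and $k\ge2$, we have $A_k(1)=(\cos\frac\pi4-\cos\frac{k\pi}4)/(k^2-1)$, so $(7,1)$ is invisible. This proves the formula for $\mathcal E$. It also shows that $k\ge2$ in every invisible pair with $\operatorname{Re}s>0$.

*Step 2: algebraicity.* For even $k\ge2$, $\sin k\psi/\cos\psi$ is an odd polynomial in $\sin\psi$ with integer coefficients. Thus $2^{s/2}S_k(s)$ is a nonzero rational function over $\mathbb Q$. Its zeros, and their real parts, are algebraic.

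*Step 3: density.* Let $k\equiv2\pmod8$ and $0<\operatorname{Re}s<k$. Write $\sin k\psi$ in terms of $e^{\pm ik\psi}$, and move the two integrals to the vertical half-lines issuing from $0$ and $\pi/4$. This gives
$$S_k(s)=\cos\frac{\pi s}2\int_0^\infty e^{-ky}\sinh^sy\,dy+2^{-s/2}\int_0^\infty e^{-ky}(\cosh2y)^{s/2}\sin\big(s\arctan\tanh y\big)\,dy .$$
The first integral equals $2^{-s-1}\Gamma(s+1)\Gamma(\frac{k-s}2)/\Gamma(1+\frac{k+s}2)$.

In the second integral, substitute $y=x/k$ and multiply by $k^2/s$. As $k\to\infty$ with $|s|/k\to0$, the integrand tends to $xe^{-x}$ and is eventually dominated by $xe^{-x/2}$. Therefore, uniformly in this regime,
$$\frac{2^{s/2}k^2}{s}\,S_k(s)=Q_k(s)+1+o(1),\qquad Q_k(s)=\frac{k^2\cos(\pi s/2)\,\Gamma(s)\,\Gamma(\frac{k-s}2)}{2^{1+s/2}\,\Gamma(1+\frac{k+s}2)}.\tag{A.14}$$

Let $s=\sigma+i\tau$, with $\sigma$ in a compact subset of $(0,\infty)$, $\tau\to\infty$ and $\tau/k\to0$. Stirling's formula for $\Gamma$ and $\Gamma'/\Gamma$ gives
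$$|Q_k(s)|\asymp\tau^{\sigma-1/2}k^{1-\sigma},\qquad \frac{Q_k'(s)}{Q_k(s)}=-\log\frac k\tau+O(1).$$

Fix $\beta>1$ and put $\gamma=(\beta-1)/(\beta-\frac12)\in(0,1)$. By the first estimate, for large $k$ there are $\tau_k\in(k^{\gamma/2},k^{(1+\gamma)/2})$ and $y_k\in[-\pi,\pi]$ such that $Q_k(\beta+i\tau_k)=-e^{iy_k}$. Set $L_k=\log(k/\tau_k)$, which tends to infinity. By the second estimate,
$$Q_k\Big(\beta+i\tau_k+\frac{iy_k+z}{L_k}\Big)\to-e^{-z}$$
locally uniformly in $z$. Since $1-e^{-z}$ vanishes at $0$, Hurwitz's theorem and (A.14) give a zero of $S_k$ at $\beta+i\tau_k+o(1)$. $\square$

**Proof of Theorem 5.2.** If $\beta\notin\mathcal E$, Proposition 4.2(ii) applies, and the proof of Theorem 3.2 shows that (V) implies regular variation. Part (iii) follows from (2.1) and Proposition 4.2(iii), as in the proof of Theorem 3.1.

Now let $(k,s)$ be invisible, with $s=\beta+i\tau$ and $\beta>0$. By conjugation we may assume $\tau\ge0$. Put $\ell(r)=0$ if $\tau>0$, and $\ell(r)=\log\log r$ if $\tau=0$.

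In polar coordinates $(r,\theta)$, let $\mathbf Y$ have Lebesgue density $Cr^{-\beta-2}\mathbf 1\{r>3\}$. Let $\mathbf X$ have density
$$Cr^{-\beta-2}\big[1+\cos(\tau\log r+\ell(r))\cos k\theta\big]\mathbf 1\{r>3\}.$$
Both norms are Pareto with index $\beta$. Since $k\ge2$, both vectors have mean zero when $\beta>1$.

For $t\ge3$, the difference $\mathbb P[g(R\mathbf X)>t]-\mathbb P[g(R\mathbf Y)>t]$ equals
$$Ct^{-\beta}\operatorname{Re}\Big[t^{-i\tau}e^{-i\ell(t)}\int_{g(R\omega)>0}\cos k\theta\int_{1/g(R\omega)}^\infty x^{-s-1}e^{-i(\ell(tx)-\ell(t))}\,dx\,d\theta\Big],$$
where $\omega$ is the unit vector with angle $\theta$. The inner integral equals $g(R\omega)^s/s$ if $\tau>0$, and converges boundedly to this value if $\tau=0$. By invisibility, the difference is zero in the first case and $o(t^{-\beta})$ in the second.

As $\mathbf Y$ is regularly varying, $\mathbf X$ satisfies (A.12), and hence (V), with $a(t)=t^{1/\beta}$. If $\tau>0$, the laws of $\min R\mathbf X$ and $\min R\mathbf Y$ agree outside $[-3,3]$. The two vectors then have the same VaR beyond radius $3\sqrt2$.

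On the other hand, the angle $\Theta$ of $\mathbf X$ satisfies
$$\mathbb E\big[\cos k\Theta\ \big|\ \|\mathbf X\|>t\big]=\tfrac12\operatorname{Re}\Big[\frac\beta s\,t^{-i\tau}e^{-i\ell(t)}\Big]+o(1),$$
which has no limit as $t\to\infty$. So $\mathbf X$ is not regularly varying. This completes (i), and (ii) follows from the last assertion of Proposition 5.1. $\square$
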